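# Instruments Built from Covariates: Optimal Error in Robust Regression and Its Computational Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an adversary replaces an $\varepsilon$-fraction of a linear regression sample with noise level $\sigma$, every estimator incurs an error of order $\sigma\varepsilon$. Known efficient estimators lose a factor that diverges as $\varepsilon\to0$, even for Gaussian covariates, and Bakshi and Prasad (2021) asked whether this factor can be removed. We remove it when the noise is independent of the covariates. For $d$-dimensional Gaussian covariates with unknown covariance, we obtain error $O(\sigma\varepsilon)$ in time $d^{O(\sqrt{\log(1/\varepsilon)})}\mathrm{poly}(1/\varepsilon)$. For all log-concave designs, and for many designs with only two moments, we obtain the same error with exponent $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Statistical query lower bounds match both exponents up to constant factors. Our estimator computes bounded instruments from the covariates by semidefinite programming and then minimizes their dependence with the residuals.

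## 1 Introduction

When both covariates and responses can be corrupted, a single observation can move the least squares estimator arbitrarily far. Depth-based estimators do much better. For Gaussian data they reach the optimal error $\sigma\varepsilon$ (Gao, 2020), but no efficient way to compute them in high dimensions is known.

Efficient estimators come close. Write $\lambda:=\log(1/\varepsilon)$. For Gaussian covariates, Diakonikolas, Kong and Stewart (2019) obtain error $O(\sigma\varepsilon\lambda)$. Pensia et al. (2025) obtain $O(\sigma\varepsilon\sqrt\lambda)$ when the covariance is known. Bakshi and Prasad (2021) obtain $O(\sigma\varepsilon\lambda)$ in quasi-polynomial time, and they pose the optimal rate for Gaussian covariates as an open question. Diakonikolas et al. (2023) reach that rate for identity covariance, Gaussian noise, and an adversary who can only add points. To our knowledge, the question has remained open for an adversary who replaces points.

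We answer it by using the independence of noise and covariates in full. For symmetric noise $\xi$, independence gives
$$\mathbb E[\eta(X)\,\psi(\xi)]=0$$
for every bounded $\eta$ and every bounded odd $\psi$. Every function of the covariates is thus a valid instrument. Since both factors are bounded, corruption changes this equation by only $O(\varepsilon)$, whatever the tails of $X$ and $\xi$.

The difficulty is to find the instruments. We need a tractable family of bounded instruments that is rich enough to detect an error in any direction, yet too small to fit the noise.

Section 2 introduces the model. In Section 3, we show that any such family yields an estimator, and we construct two of them. For Gaussian designs, the error is $O(\sigma\varepsilon\sqrt\lambda/\ell)$ at cost $d^{O(\ell)}$, for every $\ell\le\sqrt\lambda$. For designs that are correlated with some latent Gaussian vector, the error is $O(\sigma\varepsilon)$ at cost $d^{O(\lambda/\log\lambda)}$. Section 4 gives matching statistical query (SQ) lower bounds. Appendix A contains the proofs.

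### 1.1 Further Related Work

Sum-of-squares methods treat certifiably $k$-hypercontractive designs (Klivans et al., 2018; Bakshi and Prasad, 2021; Liu and Novikov, 2024). These include the sub-Gaussian and log-concave ones (Diakonikolas et al., 2025; Storozhenko, 2026). The best such bounds have the form $c_k\sigma\varepsilon^{1-1/k}$, with $c_k$ growing in $k$, so no choice of $k$ gives $O(\sigma\varepsilon)$. Adil et al. (2026) study subquadratic sample sizes, and Diakonikolas et al. (2026) study corruption of the responses alone.

For the mean of a Gaussian with identity covariance, Diakonikolas, Kane and Stewart (2017) show that error $o(\varepsilon\sqrt\lambda)$ has superpolynomial SQ complexity. They also give a moment-matching algorithm with error $O(\varepsilon)$, in which the exponent $\sqrt\lambda$ already appears. Our lower bounds use their hidden-direction method and the correlation argument of Feldman et al. (2017).

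Several other ingredients have precedents:

- Minimizing dependence between residuals and exogenous variables is used by Mooij et al. (2009) and Saengkyongam et al. (2022).
- Bounded-influence regression is classical (Krasker and Welsch, 1982).
- Pensia et al. (2025) combine differencing, covariate filtering and clipped residuals.
- Diakonikolas, Kane and Stewart (2018) filter with low-degree polynomials.
- Mula and Nouy (2024) study moment relaxations of couplings.
- Blanc and Valiant (2025) use subsampling to neutralize adaptive adversaries. We prove directly the special case that we need.

## 2 Regression with Independent Noise

We consider the model
$$Y=X^\top\theta+\xi,\qquad \xi\text{ independent of }X,\qquad \mathbb E|\xi|\le\sigma, \tag{1}$$
where $X\in\mathbb R^d$ has an unknown covariance matrix $\Sigma$. An adversary inspects an i.i.d. sample and replaces at most an $\varepsilon$-fraction of it by arbitrary points. We call the result *$\varepsilon$-corrupted*. Errors are measured in the norm $\|v\|_\Sigma:=(v^\top\Sigma v)^{1/2}$.

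The algorithms receive $\varepsilon$, $\sigma$ and a number $\kappa\ge3$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Their error does not depend on $\kappa$. Constants $c,C$ are absolute unless they carry a subscript, and they may change between occurrences. An algorithm has *cost exponent $\ell$* if its sample size and running time are at most
$$\big((2d)^\ell\,\varepsilon^{-1}\log\kappa\big)^{C}.$$
As is customary, we count a semidefinite program as solved exactly in time polynomial in its size.

Two standard examples show what can be hoped for. With Gaussian covariates and $N(0,\sigma^2)$ noise, parameters at distance $\sigma\varepsilon$ give laws within total variation $\varepsilon/2$, by Pinsker's inequality. Hence error $\Omega(\sigma\varepsilon)$ is unavoidable.

Moreover, independence cannot be weakened to $\mathbb E[\xi\mid X]=0$. Take independent standard normal $X$ and $Y$, and replace $Y$ by $X/\sqrt\varepsilon$ with probability $\varepsilon/2$. The regression stays linear and the noise variance stays bounded, but the slope changes by $\sqrt\varepsilon/2$.

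**Table 1.** Dependence on $d$ of the cost of error $O(\sigma\varepsilon)$.

| Design | Algorithm | SQ lower bound |
|---|---|---|
| Gaussian, unknown $\Sigma$ | $d^{O(\sqrt\lambda)}$ | $d^{\Omega(\sqrt\lambda)}$, even for $\Sigma=I$ |
| Log-concave | $d^{O(\lambda/\log\lambda)}$ | $d^{\Omega(\lambda/\log\lambda)}$ |
| Finite variance, constant Gaussian strength | $d^{O(\lambda/\log\lambda)}$ | $d^{\Omega(\lambda/\log\lambda)}$ |

The last row refers to the following condition.

**Definition 2.1 (Gaussian strength).** The design has *Gaussian strength* $\tau\in(0,1]$ if $X$ can be coupled with $G\sim N(0,I_d)$ so that
$$\big\|\mathbb E[G\,X^\top v]\big\|\ge\tau\|v\|_\Sigma\quad\text{for all }v\in\mathbb R^d. \tag{2}$$

This is the relevance condition for an instrument $G$, except that $G$ is never observed. The condition is invariant under invertible affine maps, and it requires no moments beyond the second.

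**Proposition 2.2 (Designs of constant strength).** *Let $X$ be centered with $\Sigma=I$. Then (2) holds in the following cases.*

*(i) For every $j$, each $j$-dimensional orthogonal projection of $X$ has a density bounded by $B^j$. Here $\tau=1/(B\sqrt{2\pi e})$.*

*(ii) $X$ is log-concave. Here $\tau$ is an absolute constant.*

*(iii) $X$ has independent coordinates. Here $\tau=\sqrt{2/\pi}\,\min_j\mathbb E|X_j-\operatorname{med}X_j|$.*

*(iv) $X=X_0+\tau G$, with $X_0$ arbitrary and independent of $G$.*

*(v) $X=RG$, with a scalar $R\ge0$ independent of $G$. Here $\tau=\mathbb ER$.*

## 3 Estimation with Constructed Instruments

Let $\mathbf X$ be the matrix with rows $x_1,\dots,x_n$. For weights $w\in[0,1]^n$, write
$$\langle a,b\rangle_w:=\tfrac1n\textstyle\sum_iw_ia_ib_i,\qquad \|a\|_{w,p}:=\big(\tfrac1n\sum_iw_i|a_i|^p\big)^{1/p}.$$
Given a subspace $V\subseteq\mathbb R^n$, our instruments are bounded vectors that lie close to $V$:
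$$\mathcal S:=\Big\{s:\ \|s\|_\infty\le L,\ \|s\|_{w,4}\le1,\ \exists\,\tilde s\in V\text{ with }\|\tilde s\|_{w,2}\le1,\ \|s-\tilde s\|_{w,1}\le\varepsilon L\Big\}.$$
This set is symmetric, and it is described by second-order cone constraints. It defines the seminorm $\|a\|_{\mathcal S}:=\sup_{s\in\mathcal S}\langle s,a\rangle_w$.

**Definition 3.1 (Instrument system).** The pair $(w,V)$ is a *$(K,L,\varepsilon)$-system* for $(\mathbf X,\Sigma)$ if, for all $v\in\mathbb R^d$,
$$\|\mathbf Xv\|_{w,2}\le K\|v\|_\Sigma\qquad\text{and}\qquad\|\mathbf Xv\|_{\mathcal S}\ge\|v\|_\Sigma/K. \tag{3}$$

### 3.1 The Algorithm

A *construction* is a possibly randomized map from $n$ covariate vectors to a pair $(w,V)$ with $\dim V\le D$. If it fails, it returns $w=0$ and $V=\{0\}$. Let $\psi_b$ clip its argument to $[-b,b]$, entrywise for vectors. Given $2N$ observations, we proceed as follows.

1. **Difference.** Group the observations into $N$ consecutive pairs and replace each pair by its difference divided by $\sqrt2$. Replace any resulting $(x,y)$ with $\|x\|_\infty>\sqrt{d\kappa/\varepsilon}$ by $(0,0)$.
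2. **Subsample.** Draw $n$ of these points uniformly with replacement. Call them $(\mathbf X,\mathbf y)$.
3. **Construct.** Partition $\mathbb R^d$ into a grid of cubes of side $h:=\varepsilon/(d\sqrt\kappa)$. Draw $x_i'$ uniformly from the cube containing $x_i$. Apply the construction to $x_1',\dots,x_n'$ and form $\mathcal S$, using the corruption level $8\varepsilon$ for both.
4. **Fit.** Let $\theta_0$ minimize $\|\mathbf y-\mathbf X\theta'\|_{w,1}$ over $\theta'$. With $b=C_K\sigma$ as specified in Appendix A.2, perform $\lceil\log_2(1/\varepsilon)\rceil$ iterations of
$$\theta_{t+1}:=\theta_t+\operatorname*{arg\,min}_{\Delta}\big\|\psi_b(\mathbf y-\mathbf X\theta_t)-\mathbf X\Delta\big\|_{\mathcal S}.$$
Return the last iterate $\hat\theta$.

Step 1 makes the noise symmetric. Steps 2 and 3 address a less obvious danger. The adversary sees the noise and could encode it in the corrupted covariates, which would invalidate instruments computed from them. A small, rounded subsample carries too few bits for this.

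**Proposition 3.2 (From instruments to estimates).** *Let $K,L,D\ge1$ and $\varepsilon L\le c_K$. Let $n\ge D/\varepsilon^2$ and $N\ge Cnd\varepsilon^{-2}\log(d\kappa/\varepsilon)$. Suppose that Step 3 returns a $(K,L,8\varepsilon)$-system for $(\mathbf X,\Sigma)$ with probability at least $0.95$. Then $\|\hat\theta-\theta\|_\Sigma\le C_K\sigma\varepsilon L$ with probability at least $0.9$.*

It remains to construct systems with $L=O(1)$. For a polynomial $f$, write $\|f\|^2:=\mathbb Ef(G)^2$. A linear functional $\Lambda$ on polynomials of degree at most $2j$ is *positive* if $\Lambda[f^2]\ge0$ whenever $\deg f\le j$. Positivity is a semidefinite constraint.

### 3.2 Gaussian Designs

We use the following result of Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (2019). From an $\varepsilon$-corrupted sample of $N(0,\Sigma)$ of size at least $(2d/\varepsilon)^C$, one can compute in polynomial time a matrix $\hat\Sigma$ such that, with probability at least $0.99$,
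$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le C\varepsilon\lambda. \tag{4}$$

Put $\hat x_i:=\hat\Sigma^{-1/2}x_i$. The construction finds $w\in[0,1]^n$ with average at least $1-\varepsilon$, together with a positive functional $\Lambda$ of degree $4\ell$, such that
$$\Big|\tfrac1n\textstyle\sum_iw_if(\hat x_i)+\Lambda[f]-\mathbb Ef(G)\Big|\le\varepsilon\|f\| \tag{5}$$
for all $f$ of degree at most $4\ell$ that are orthogonal to the Hermite polynomials of degree two. In the Hermite basis, (5) is a single Euclidean norm constraint. The construction returns $w$ and $V:=\{(f(\hat x_i))_i:\deg f\le\ell\}$.

The functional $\Lambda$ stands in for the deleted points. Leaving out degree two ensures that the error in (4) enters only through its square.

**Proposition 3.3 (Gaussian instruments).** *Let $\varepsilon\le c$, let $\ell\le2\sqrt\lambda$ be odd, and let $n\ge((2d)^\ell/\varepsilon)^C$. On an $\varepsilon$-corrupted sample of $N(0,\Sigma)$, the construction returns a $(C,\,C_0\sqrt\lambda/\ell,\,\varepsilon)$-system with probability at least $0.98$. Here $C_0$ is an absolute constant.*

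**Theorem 3.4 (Optimal error for Gaussian designs).** *Assume (1) with Gaussian $X$, and let $\varepsilon\le c$. For every integer $1\le\ell\le\sqrt\lambda$, there is an algorithm with cost exponent $\ell$ such that, with probability at least $0.9$,*
$$\|\hat\theta-\theta\|_\Sigma\le C\sigma\varepsilon\sqrt\lambda/\ell.$$
*In particular, $\ell=\lfloor\sqrt\lambda\rfloor$ gives error $O(\sigma\varepsilon)$.*

### 3.3 Designs with Two Moments

Polynomials of heavy-tailed covariates are poor instruments. We use polynomials of the latent vector $G$ instead. Since $G$ is unobserved, we search for one positive functional per observation. It plays the role of the conditional law of $G$ given that observation.

Let $\ell\ge2$ be even, and suppose $\tau$ is given. For a matrix $S\succ0$, put $\hat x_i:=S^{-1/2}x_i$. The program $\mathrm P(S)$ asks for positive functionals $\Lambda_1,\dots,\Lambda_n$ of degree $2\ell$ in a variable $z\in\mathbb R^d$ such that, with $w_i:=\Lambda_i[1]$,
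$$w_i\le1,\qquad\tfrac1n\textstyle\sum_iw_i\ge1-2\varepsilon, \tag{6a}$$
$$\tfrac1n\textstyle\sum_i\Lambda_i[f^2]\le2\|f\|^2\quad\text{whenever }\deg f\le\ell, \tag{6b}$$
$$\textstyle\sum_iw_i(u^\top\hat x_i)^2\le\frac4\tau\sum_i\Lambda_i[u^\top z]\,u^\top\hat x_i\quad\text{for all }u\in\mathbb R^d. \tag{6c}$$
Constraints (6b) and (6c) are linear matrix inequalities.

Starting from $S=\kappa I$, the construction solves $\mathrm P(S)$ and updates
$$S\leftarrow\frac{32}{\tau^2n}\sum_iw_ix_ix_i^\top.$$
After $\lceil2\log_2\kappa\rceil$ updates, it solves $\mathrm P(S)$ once more. It returns $w$ and $V:=\{(\Lambda_i[f]/w_i)_i:\deg f\le\ell\}$, where $0/0:=0$.

**Proposition 3.5 (Latent instruments).** *Let $X$ satisfy $\mathbb EXX^\top=\Sigma$ and (2). Let $\varepsilon\le c_\tau$ and $n\ge((2d)^\ell/\varepsilon)^C$. On an $\varepsilon$-corrupted sample of $X$, the construction returns a $(C_\tau,L,\varepsilon)$-system with probability at least $0.98$, where $L=\max\{C_\tau,\ \varepsilon^{-1/\ell}\sqrt{e/\ell}\}$.*

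**Theorem 3.6 (Optimal error beyond Gaussian designs).** *Assume (1) and (2), and let $\varepsilon\le c_\tau$. For every even $\ell\ge2$, there is an algorithm with cost exponent $\ell$ such that, with probability at least $0.9$,*
$$\|\hat\theta-\theta\|_\Sigma\le C_\tau\,\sigma\varepsilon\,\max\big\{1,\ \varepsilon^{-1/\ell}/\sqrt\ell\big\}.$$
*In particular, any even $\ell\ge4\lambda/\log\lambda$ gives error $O_\tau(\sigma\varepsilon)$.*

The number of moments of $X$ does not appear in this bound. For example, it applies to an arbitrary design with covariance at most $I$ that has been perturbed by Gaussian noise of constant variance.

## 4 The Price of Optimal Error

An SQ algorithm with tolerance $\eta$ accesses a law $Q$ by submitting functions $f:\mathbb R^{d+1}\to[-1,1]$. For each one, it receives a value within $\eta$ of $\mathbb E_Qf$. Tolerance $\eta$ corresponds to a sample of size about $\eta^{-2}$. Here $Q$ is any law within total variation $\varepsilon$ of the clean model, so the adversary need not be adaptive.

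**Theorem 4.1 (Matching lower bounds).** *Let $\varepsilon\le c$, $d\ge d_0(\varepsilon)$ and $\xi\sim N(0,1)$. Consider either of the following tasks.*

*(i) For an integer $1\le m\le\sqrt\lambda$, achieve error $c\,\varepsilon\sqrt\lambda/m$ when $X\sim N(0,I)$.*

*(ii) With $m:=\lfloor\lambda/(14\log\lambda)\rfloor$, achieve error $\varepsilon\lambda$ for all log-concave designs with $I/2\preceq\Sigma\preceq2I$.*

*No SQ algorithm with tolerance $d^{-m/8}$ and at most $\exp(d^{1/4})$ queries solves the task with probability $2/3$.*

Part (i) matches the entire trade-off in Theorem 3.4, up to constants in the error and in the exponent. Part (ii) shows that the larger exponent in Theorem 3.6 is needed already for log-concave designs, even if one accepts a logarithmic loss in the error.

## 5 Conclusion and Future Work

With independent noise, the optimal error in robust regression is attainable in quasi-polynomial time. The exponent is of order $\sqrt\lambda$ for Gaussian designs and of order $\lambda/\log\lambda$ for log-concave and many heavy-tailed designs. Theorem 4.1 rules out smaller orders for SQ algorithms. For unrestricted algorithms, it is evidence of hardness and not a proof.

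Condition (2) can fail for designs supported on few points, even hypercontractive ones. We leave open whether error $O(\sigma\varepsilon)$ is attainable in quasi-polynomial time for every hypercontractive design.

## References

- Adil, D., Błasiok, J., Chen, H., and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- Bakshi, A. and Prasad, A. (2021). Robust linear regression: Optimal rates in polynomial time. *STOC*.
- Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*.
- Diakonikolas, I., Gao, C., Kane, D., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.
- Diakonikolas, I., Hopkins, S., Pensia, A., and Tiegel, S. (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*.
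- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.*
- Diakonikolas, I., Kane, D., Pensia, A., and Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination. *NeurIPS*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2018). Learning geometric concepts with nasty noise. *STOC*.
- Diakonikolas, I., Kong, W., and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli*.
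- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*.
- Klivans, A., Kothari, P., and Meka, R. (2018). Efficient algorithms for outlier-robust regression. *COLT*.
- Krasker, W. and Welsch, R. (1982). Efficient bounded-influence regression estimation. *JASA*.
- Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.
- Mooij, J., Janzing, D., Peters, J., and Schölkopf, B. (2009). Regression by dependence minimization and its application to causal inference in additive noise models. *ICML*.
- Mula, O. and Nouy, A. (2024). Moment-SoS methods for optimal transport problems. *Numer. Math.*
- Pensia, A., Jog, V., and Loh, P.-L. (2025). Robust regression with covariate filtering: Heavy tails and adversarial contamination. *JASA*.
- Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: Identification and distribution generalization. *ICML*.
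- Storozhenko, A. (2026). On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA*.

## A Proofs

Throughout, $g$ denotes a standard normal scalar and $\varphi$ its density.

### A.1 Proof of Proposition 2.2

**(i)** Talagrand (1996) proves that $W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. Let $U$ be a real random variable with finite variance and finite differential entropy $\mathsf h(U)$. Couple it monotonically with $g$, which is the optimal coupling for $W_2$. Applying the inequality to the law of $rU$, for $r>0$, gives
$$r\,\mathbb E[gU]\ge\mathsf h(U)+\log r+\tfrac12-\tfrac12\log(2\pi).$$
The choice $r=\sqrt{2\pi e}\,e^{-\mathsf h(U)}$ yields $\mathbb E[gU]\ge e^{\mathsf h(U)}/\sqrt{2\pi e}$.

Fix $M\succeq0$ with trace one. Work in an eigenbasis of $M$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. Let $G_j$ be the monotone transform of $X_j$ that is standard normal conditionally on $X_{<j}$. Then $G\sim N(0,I)$. The scalar bound and Jensen's inequality give
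$$\mathbb E[G_jX_j]\ge e^{\mathsf h(X_j\mid X_{<j})}/\sqrt{2\pi e}.$$
The density bound implies $\mathsf h(X_{\le j})\ge-j\log B$. By the chain rule and the AM–GM inequality, $\sum_{i\le j}\mathbb E[G_iX_i]\ge j\tau$ for every $j$. Summation by parts then gives $\sum_j\mu_j\mathbb E[G_jX_j]\ge\tau$.

The matrices $\mathbb E[GX^\top]$, taken over all couplings, form a compact convex set. By the minimax theorem, a single coupling satisfies $\operatorname{tr}(M\,\mathbb E[GX^\top])\ge\tau$ for all $M$ as above. Matrices $M$ of rank one give (2).

**(ii)** Projections of an isotropic log-concave vector are isotropic and log-concave. By Klartag and Lehec (2025), an isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$. Now apply (i).

**(iii)** Take $G_j:=\operatorname{sign}(X_j-\operatorname{med}X_j)|g_j|$, with independent standard normal $g_j$. Break ties randomly so that each sign is uniform. Then $\mathbb E[GX^\top]$ is diagonal with entries $\sqrt{2/\pi}\,\mathbb E|X_j-\operatorname{med}X_j|$.

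**(iv), (v)** The given couplings satisfy $\mathbb E[GX^\top]=\tau I$. ∎

### A.2 Proof of Proposition 3.2

The clean differences follow (1) with symmetric noise whose mean absolute value is at most $2\sigma$. At most $2\varepsilon N$ pairs contain a corrupted observation. Put $\mathbf r:=\mathbf y-\mathbf X\theta$ and
$$\delta:=K^{-8}/512,\qquad\sigma_1:=400\sigma/\delta,\qquad\rho:=4K^3\sigma_1,\qquad b:=\sigma_1+K\rho/\sqrt\delta.$$
Let $A_0:=\{i:|r_i|>\sigma_1\}$. Its expected size is at most $(2\varepsilon+2\sigma/\sigma_1)n$. If $\varepsilon\le\delta/400$, then $|A_0|\le\delta n$ with probability at least $0.99$.

**Step (1): The instruments are valid.** We show that, with probability at least $0.98$,
$$\|\psi_b(\mathbf r)\|_{\mathcal S}\le Cb\varepsilon L. \tag{7}$$

Fix the randomness used in Step 3 of the algorithm, which is independent of the data and of the subsampling. Then $(w,V)$ is a function of the $n$ cubes alone.

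To each of the $N$ points, attach a label $(q,a)$. Here $q$ is the cube of the point, and $a$ is $\psi_b(y-x^\top\theta)/b$ rounded toward zero to a multiple of $\varepsilon$. The labels lie in a finite set $\Omega$ with $\log|\Omega|\le Cd\log(d\kappa/\varepsilon)$.

Define clean labels in the same way from the uncorrupted data. They are i.i.d., and they agree with the observed labels for all but $2\varepsilon N$ pairs. The noise is symmetric and independent of the covariates, so a clean label $(q,a)$ has the same law as $(q,-a)$.

For a sequence of $n$ labels, let $F:=\|(a_1,\dots,a_n)\|_{\mathcal S}$. Fix a position $i$ and the labels at all other positions. Let $f(q,a)$ be the value of $F$ with $(q,a)$ at position $i$, minus its value with $(q,-a)$ there. Then $f$ is odd in $a$, and $|f|\le2L/n$. There are at most $n|\Omega|^n$ such functions, and each has mean zero on a clean label.

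By Hoeffding's inequality and a union bound, with probability at least $0.99$ every such $f$ has an average of absolute value at most $2\varepsilon L/n$ over the $N$ clean labels. Its average over the observed labels is then at most $10\varepsilon L/n$ in absolute value.

Condition on data with this property. The $n$ subsampled labels are i.i.d. draws from the observed labels. Multiply $a_1,\dots,a_n$, one at a time, by independent uniform signs $\zeta_1,\dots,\zeta_n$. Conditioning on the other positions shows that each multiplication changes $\mathbb EF$ by at most $5\varepsilon L/n$. Hence
$$\mathbb EF\le5\varepsilon L+\mathbb E\|(\zeta_ia_i)_i\|_{\mathcal S}.$$
Let $(e_j)$ be a $\langle\cdot,\cdot\rangle_w$-orthonormal basis of $V$, modulo vectors of norm zero. By the definition of $\mathcal S$,
$$\mathbb E_\zeta\|(\zeta_ia_i)_i\|_{\mathcal S}\le8\varepsilon L+\Big(\sum_j\mathbb E_\zeta\langle e_j,(\zeta_ia_i)_i\rangle_w^2\Big)^{1/2}\le8\varepsilon L+\sqrt{D/n}.$$
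Undoing the rounding costs at most $\varepsilon L$. Markov's inequality now gives (7).

The rest of the proof is deterministic. It assumes (3), (7) and $|A_0|\le\delta n$, which hold together with probability at least $0.9$.

**Step (2): Initialization.** Hölder's inequality and (3) give
$$\|v\|_\Sigma/K\le\|\mathbf Xv\|_{w,4/3}\le\|\mathbf Xv\|_{w,1}^{1/2}\|\mathbf Xv\|_{w,2}^{1/2},$$
so $\|\mathbf Xv\|_{w,1}\ge K^{-3}\|v\|_\Sigma$.

Take $v:=\theta_0-\theta$. The difference $|r_i-x_i^\top v|-|r_i|$ is at least $|x_i^\top v|-2\sigma_1$ outside $A_0$, and at least $-|x_i^\top v|$ on $A_0$. Optimality of $\theta_0$ therefore implies
$$0\ge K^{-3}\|v\|_\Sigma-2\sigma_1-2\sqrt\delta K\|v\|_\Sigma.$$
Hence $\|\theta_0-\theta\|_\Sigma\le\rho$.

**Step (3): Contraction.** Suppose $v:=\theta-\theta_t$ satisfies $\|v\|_\Sigma\le\rho$. Write
$$\psi_b(\mathbf y-\mathbf X\theta_t)=\psi_b(\mathbf r)+\mathbf Xv+\mathbf e.$$
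Since $\psi_b$ is nondecreasing and $1$-Lipschitz, $|e_i|\le|x_i^\top v|$. Moreover, $e_i=0$ unless $i\in A_0$ or $|x_i^\top v|>K\rho/\sqrt\delta$. By Chebyshev's inequality, these indices have total weight at most $2\delta n$. Hölder's inequality gives
$$\|\mathbf e\|_{\mathcal S}\le(2\delta)^{1/4}K\|v\|_\Sigma=\|v\|_\Sigma/(4K).$$
The minimizer $\Delta$ does at least as well as $v$, so $\|\mathbf X(\Delta-v)\|_{\mathcal S}\le2\|\psi_b(\mathbf r)+\mathbf e\|_{\mathcal S}$. By (3) and (7),
$$\|\theta_{t+1}-\theta\|_\Sigma\le\tfrac12\|\theta_t-\theta\|_\Sigma+CKb\varepsilon L.$$
If $\varepsilon L\le c_K$, the last term is at most $\rho/2$, so the argument can be iterated. The final error is at most $\varepsilon\rho+2CKb\varepsilon L\le C_K\sigma\varepsilon L$. ∎

### A.3 Proof of Proposition 3.3

**Step (1): The clean sample.** With probability at least $0.99$, the clean sample has the following two properties.

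- For every polynomial of degree at most $8\ell$, the empirical mean is within $\varepsilon3^{-4\ell}/4$ times the $L^2(N(0,\Sigma))$-norm of the true mean. This follows from Chebyshev's inequality in an orthonormal basis, which has at most $(d+1)^{8\ell}$ elements.
- The empirical measure of every slab is within $\varepsilon^2/2$ of its probability. This is the VC inequality.

Both properties are preserved by linear changes of coordinates, including data-dependent ones. Assume that they hold, together with (4). Let $x_i^*$ be the clean points multiplied by $\hat\Sigma^{-1/2}$. Put $\Gamma:=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ and $\gamma:=\|\Gamma-I\|_F\le C\varepsilon\lambda$.

The density $\varrho$ of $N(0,\Gamma)$ with respect to $N(0,I)$ satisfies
$$\|\varrho\|^2=\det\big(I-(\Gamma-I)^2\big)^{-1/2}=1+\gamma^2/2+O(\gamma^4).$$
Its Hermite component of degree two has squared norm $\gamma^2/2$. The remaining nonconstant components thus have total norm $O(\gamma^2)$, which is at most $\varepsilon/2$.

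For $\deg f\le8\ell$, Gaussian hypercontractivity gives $\mathbb E[\varrho f^2]\le2\cdot3^{8\ell}\|f\|^2$. Combining these facts,
$$\Big|\tfrac1n\textstyle\sum_if(x_i^*)-\mathbb Ef(G)\Big|\le\begin{cases}\varepsilon\|f\|&\text{if $f$ has no component of degree two,}\\ C\varepsilon\lambda\|f\|&\text{in general.}\end{cases} \tag{8}$$
In particular, (5) is feasible. Let $w$ indicate the uncorrupted points, and let $\Lambda[f]$ be $\frac1n\sum f(x_i^*)$, summed over the replaced points. From now on, $(w,\Lambda)$ is any feasible solution.

**Step (2): A nearly bounded, nearly linear polynomial.** Let $R:=C_0\sqrt\lambda$ and $L:=R/\ell\ge C_0/2$. Let $p(t):=\pm L\,T_\ell(t/R)$, where $T_\ell$ is the Chebyshev polynomial. Choose the sign so that
$$p(t)=L\sin\big(\ell\arcsin(t/R)\big)\qquad\text{for }|t|\le R.$$
On this interval, $|p(t)|\le\min\{|t|,L\}$ and $|p(t)-t|\le C|t|^3/L^2$. Outside it, $|p(t)|\le L(2|t|/R)^\ell\le|t|e^{|t|}$. Hence, for all real $t$,
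$$|p(t)|\le|t|e^{|t|},\qquad|p(t)-t|\le C|t|^3e^{|t|}/L^2.$$
Every fixed moment of $p(g)$ is therefore bounded by an absolute constant. For large $C_0$, we also have $\mathbb E[gp(g)]\ge0.9$ and
$$\alpha:=\frac{\mathbb E[(g^2-1)p(g)^4]}{2\,\mathbb E[(g^2-1)p(g)^2]}\in[2,4],$$
because this ratio equals $3$ when $p(t)=t$. By the choice of $\alpha$, the square $q:=(p^2-\alpha)^2$ has no Hermite component of degree two. It satisfies $q\le L^4$ on $[-R,R]$.

**Step (3): Outliers contribute little.** Fix a unit vector $u$, and put $t_i:=u^\top\hat x_i$ and $t_i^*:=u^\top x_i^*$. Constraint (5) and positivity of $\Lambda$ give
$$\tfrac1n\textstyle\sum_iw_iq(t_i)\le\mathbb Eq(g)+C\varepsilon. \tag{9}$$
The same holds with $(t^2-3)^2$ in place of $q$. So the vectors $\tilde s:=(p(t_i))_i\in V$ and $\mathbf t:=(t_i)_i$ satisfy $\|\tilde s\|_{w,4}\le C$ and $\|\mathbf t\|_{w,4}\le C$.

At most $\varepsilon^2n$ indices have $|t_i^*|>R$. By Cauchy–Schwarz and (8), they contribute at most $C\varepsilon$ to the averages of $q(t_i^*)$ and of $|p(t_i^*)|$.

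Let $O$ be the set of corrupted indices. Since $\sum_i(1-w_i\mathbf 1_{i\notin O})\le2\varepsilon n$, the first case of (8) yields
$$\tfrac1n\textstyle\sum_{i\notin O}w_iq(t_i)\ge\mathbb Eq(g)-C\varepsilon-2\varepsilon L^4.$$
Subtract this from (9) and use $p^4\le2q+32$. We obtain $\frac1n\sum_{i\in O}w_ip(t_i)^4\le C\varepsilon L^4$. Hölder's inequality then gives $\frac1n\sum_{i\in O}w_i|p(t_i)|\le C\varepsilon L$. Consequently, $s:=\psi_L(\tilde s)$ satisfies $\|s-\tilde s\|_{w,1}\le C\varepsilon L$, and $s/C\in\mathcal S$.

**Step (4): Relevance.** Outside a set of at most $2\varepsilon n$ indices, $s_it_i=p(t_i^*)t_i^*$. Also, the weights have average at least $1-\varepsilon$. Cauchy–Schwarz, the fourth-moment bounds and (8) give
$$\langle s,\mathbf t\rangle_w\ge\tfrac1n\textstyle\sum_ip(t_i^*)t_i^*-C\sqrt\varepsilon\ge\tfrac12.$$
Thus $\|\mathbf t\|_{\mathcal S}\ge1/C$ and $\|\mathbf t\|_{w,2}\le C$ for every unit vector $u$. The norms $\|\cdot\|_{\hat\Sigma}$ and $\|\cdot\|_\Sigma$ agree within a factor of two, so (3) follows. ∎

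### A.4 Proof of Proposition 3.5

**Step (1): The clean sample.** Draw each clean point jointly with a Gaussian vector $G_i$, using the coupling in (2). We claim that, with probability at least $0.98$, there is a set $J$ of at least $(1-2\varepsilon)n$ uncorrupted indices such that
$$\frac1n\sum_{J}(x_i^\top v)^2\le2\|v\|_\Sigma^2,\qquad\frac1n\sum_Jf(G_i)^2\le2\|f\|^2,\qquad\Big\|\frac1n\sum_JG_i\,x_i^\top v\Big\|\ge\frac\tau2\|v\|_\Sigma \tag{10}$$
for all $v$ and all $f$ of degree at most $\ell$.

To see this, let $J_0$ index the clean points with $\|\Sigma^{-1/2}x\|^2\le2d/\varepsilon$. Each index is missing from $J_0$ with probability at most $\varepsilon/2$. Hence $|J_0|\ge(1-\varepsilon)n$ with probability at least $0.99$.

Write the three sums in (10), taken over $J_0$, as matrices in whitened coordinates and in the Hermite basis. Their summands have expected squared Frobenius norms at most $4d^2/\varepsilon^2$, $9^\ell(d+1)^{2\ell}$ and $2d^2/\varepsilon$, respectively. By Chebyshev's inequality, all three matrices are within $\varepsilon^{1/4}$ of their means with probability at least $0.99$. This gives the first two bounds on $J_0$.

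Let $J$ be $J_0$ without the corrupted indices. By Hölder's inequality with exponents $(4,4,2)$, the truncation and the passage from $J_0$ to $J$ each change the third matrix by at most $C\varepsilon^{1/4}$ in operator norm. The claim follows for $\varepsilon\le c\tau^4$.

**Step (2): Feasibility.** Suppose $S\succeq\Sigma$. Put $\Gamma:=S^{-1/2}\Sigma S^{-1/2}\preceq I$ and $B:=\frac1n\sum_JG_i\hat x_i^\top$. By (10), $B^\top B\succeq\tau^2\Gamma/4$. Write the polar decomposition as $B=U|B|$. Operator monotonicity of the square root gives
$$|B|\succeq\tfrac\tau2\Gamma^{1/2}\succeq\tfrac\tau2\Gamma.$$
Let $\Lambda_i$ be evaluation at $U^\top G_i$ for $i\in J$, and zero otherwise. Then (6a) holds, and (6b) holds by rotation invariance. After division by $n$, the left side of (6c) is at most $2u^\top\Gamma u$ and the right side is $\frac4\tau u^\top|B|u$. So $\mathrm P(S)$ is feasible.

**Step (3): Properties of every solution.** Positivity gives $\Lambda_i[f]^2\le w_i\Lambda_i[f^2]$ whenever $\deg f\le\ell$. Write $[f]:=(\Lambda_i[f]/w_i)_i\in V$. Applying this inequality once, and then twice, we obtain from (6b) that
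$$\|[f]\|_{w,2}\le\sqrt2\|f\|,\qquad\|[u^\top z]\|_{w,4}\le6^{1/4}\|u\|. \tag{11}$$
For $u=S^{1/2}v$, constraint (6c) reads
$$\|\mathbf Xv\|_{w,2}^2\le\tfrac4\tau\langle[u^\top z],\mathbf Xv\rangle_w. \tag{12}$$
Together with (11), this implies $\|\mathbf Xv\|_{w,2}\le6\|v\|_S/\tau$.

Now split the right side of (12) into $J$ and its complement. Use Cauchy–Schwarz and (10) on the first part, and Hölder's inequality on the second. This gives
$$\|\mathbf Xv\|_{w,2}^2\le8\tau^{-1}\|v\|_S\|v\|_\Sigma+45\,\varepsilon^{1/4}\tau^{-2}\|v\|_S^2. \tag{13}$$

For a lower bound, use (10) to choose a unit vector $u'$ with $\frac1n\sum_J(u'^\top G_i)(x_i^\top v)\ge\frac\tau2\|v\|_\Sigma$. By (6a), (10) and Hölder's inequality, inserting the weights $w_i$ changes this sum by at most $C\varepsilon^{1/4}\|v\|_\Sigma\le\frac\tau4\|v\|_\Sigma$. Cauchy–Schwarz then yields
$$\|\mathbf Xv\|_{w,2}^2\ge\tau^2\|v\|_\Sigma^2/32. \tag{14}$$

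Let $S'$ be the updated matrix. For $\varepsilon\le c\tau^{16}$, (13), (14) and the AM–GM inequality show that
$$\Sigma\preceq S'\preceq S/2+C\tau^{-6}\Sigma.$$
Initially, $\Sigma\preceq\kappa I\preceq\kappa^2\Sigma$. Hence every program is feasible, and the last matrix satisfies $\Sigma\preceq S\preceq C\tau^{-6}\Sigma$.

Consider the last solution and any $v$ with $\|v\|_\Sigma=1$. Let $u$ be the unit vector in the direction of $S^{1/2}v$. By (12), (13) and (14),
$$\|\mathbf Xv\|_{w,2}\le C_\tau,\qquad\langle[u^\top z],\mathbf Xv\rangle_w\ge c_\tau. \tag{15}$$

**Step (4): Bounded instruments.** Let $p$ be the Taylor polynomial of degree $\ell-1$ of $t\mapsto L\sin(t/L)$. Put $\tilde s:=[p(u^\top z)]$ and $s:=\psi_L(\tilde s)$.

By Taylor's theorem, the two polynomials $L+L^{1-\ell}t^\ell/\ell!\pm p(t)$ are nonnegative on $\mathbb R$. Being univariate, they are sums of squares. Applying $\Lambda_i$ and then (6b) gives
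$$\|s-\tilde s\|_{w,1}\le\frac1n\sum_i\frac{\Lambda_i[(u^\top z)^\ell]}{L^{\ell-1}\,\ell!}\le\frac{2(\ell-1)!!}{L^{\ell-1}\,\ell!}\le2L\Big(\frac{e}{\ell L^2}\Big)^{\ell/2}\le2\varepsilon L.$$

Since $\mathbb Eg^{2j}\le2^jj!$, we have
$$\big(\mathbb E(p(g)-g)^2\big)^{1/2}\le\sum_{j\ge3}L^{1-j}\sqrt{2^j/j!}\le C/L^2.$$
Write $\mathbf z:=[u^\top z]$. By (11), $\|\tilde s-\mathbf z\|_{w,2}\le C/L^2$, and hence $\|\tilde s\|_{w,2}\le C$. The vector $s-\psi_L(\mathbf z)$ has entries bounded by $2L$ and $(w,2)$-norm at most $C/L^2$. Also, $|z_i-\psi_L(z_i)|\le z_i^2/L$. It follows that
$$\|s\|_{w,4}\le C,\qquad\|s-\mathbf z\|_{w,2}\le C/L.$$
Thus $s/C\in\mathcal S$. If $L$ exceeds a sufficiently large constant depending on $\tau$, then (15) gives $\langle s,\mathbf Xv\rangle_w\ge c_\tau/2$. This proves (3). ∎

### A.5 Proof of Theorems 3.4 and 3.6

Take $n:=\lceil((2d)^\ell/\varepsilon)^C\rceil$ and $N:=\lceil Cn^2+Cnd\varepsilon^{-2}\log(d\kappa/\varepsilon)\rceil$. Both constructions have $D\le(d+1)^\ell$, and all programs have size polynomial in $n$. The cost exponent is therefore $\ell$. It remains to verify the hypothesis of Proposition 3.2.

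The clean differences have second moment matrix $\Sigma$. They are Gaussian if $X$ is. They inherit (2), by differencing $G$ in the same way.

A clean difference leaves the box in Step 1 with probability at most $\varepsilon$. By Hoeffding's inequality, with probability at least $0.99$ the following two statements hold. The subsampled indices are distinct. At most $5\varepsilon n$ of them belong to pairs that were corrupted or set to zero. Conditionally on distinct indices, the clean versions of the subsampled points are i.i.d.

Rounding satisfies
$$|(x_i'-x_i)^\top v|\le h\sqrt{d\kappa}\,\|v\|_\Sigma\le\varepsilon\|v\|_\Sigma. \tag{16}$$

*General designs.* By (16), a rounded clean point has a second moment matrix $\Sigma'$ with $\Sigma/2\preceq\Sigma'\preceq2\Sigma$. It satisfies (2) with $\Sigma'$ and $\tau/2$. Proposition 3.5 applies with the parameters $8\varepsilon$, $\tau/2$ and $2\kappa$.

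*Gaussian designs.* Rounding replaces the density $f$ by its average on each cube. Averaging one coordinate at a time shows that the $L^1$ distance is at most $h\sum_j\|\partial_jf\|_1\le hd\sqrt\kappa=\varepsilon$. By maximal coupling, with probability at least $0.99$ all but $2\varepsilon n$ rounded clean points agree with an exact Gaussian sample. Proposition 3.3 applies with $8\varepsilon$, after replacing an even $\ell$ by $\ell-1$.

In both cases, with probability at least $0.95$ we obtain a system for the rounded points. By (16), it is also a system for $(\mathbf X,\Sigma)$, with $K$ enlarged by a constant factor. Finally, $\varepsilon L\le C_\tau\sqrt\varepsilon$ is small. Proposition 3.2 gives both bounds.

For the last claim of Theorem 3.6, note that $\ell\ge4\lambda/\log\lambda$ implies $\ell\log\ell\ge2\lambda$. This is equivalent to $\varepsilon^{-1/\ell}\le\sqrt\ell$. ∎

### A.6 Proof of Theorem 4.1

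We construct a one-dimensional model with slope $\beta$. After corruption, its covariate will have Gaussian moments up to order $m$, conditionally on any value of the response. We then hide this model along an unknown direction.

**Step (1): The covariate.** We choose numbers $M$ and $\beta$, a clean density $A$, and a corrupted density $a$. In both cases, $A$ is even and log-concave, $\varphi/2\le A\le2\varphi$, and $a\ge A/2$. Moreover, $a$ has the same moments as $\varphi$ up to order $m$.

In case (i), take $A=a=\varphi$, $M:=\sqrt\lambda$ and $\beta:=c\,\varepsilon M/m$. Then $a\ge\sqrt{\varepsilon/(2\pi)}$ on $[-M,M]$.

In case (ii), take $M:=\lambda^6$ and $\beta:=4\varepsilon\lambda$. Let $U$ be the uniform density on $[-M,M]$, and let $\omega(t):=(1-t^2)_+^3$. For $\deg p\le m$ and $M'\ge1$,
$$\sup_{[-M',M']}|p|\le(CM')^m\|p\|_{L^2(\omega)}. \tag{17}$$
Indeed, on $[-\frac12,\frac12]$ the supremum of $|p|$ is at most $m+1$ times its $L^2$ norm, and $\omega$ is bounded below. Chebyshev's growth bound extends the estimate to $[-M',M']$, at the cost of a factor $(4M')^m$.

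By the Riesz representation theorem, there is a unique polynomial $P$ of degree at most $m$ with
$$\int Pp\,\omega=\frac\varepsilon2\int pU\qquad\text{whenever }\deg p\le m.$$
By symmetry, $P$ is even. Applying (17) with $M'=M$ and $M'=1$, and then Markov's polynomial inequality, gives $\|P\omega\|_{C^2}\le\varepsilon(CM)^m\le\sqrt\varepsilon$. Define
$$A:=\frac{\varphi-P\omega}{1-\varepsilon/2},\qquad a:=(1-\varepsilon/2)A+\frac\varepsilon2U.$$
The perturbation $P\omega$ is supported on $[-1,1]$ and is small in $C^2$, so $(\log A)''\le-1/2$. The required properties follow. In addition, $\|a-A\|_1\le\varepsilon$, and $a\ge\varepsilon/(4M)$ on $[-M,M]$.

**Step (2): Cancelling the slope.** Put $\bar t:=t\,\mathbf 1_{|t|\le M/2}$. We claim that there is a function $k$, supported on $[-M,M]$, such that
$$\int kp=\int\bar tAp\ \ \text{ whenever }\deg p\le m,\qquad\|k\|_1\le\frac{Cm}M,\qquad\|k\|_\infty\le\frac{Cm^3}{M^2}. \tag{18}$$

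Write $\|p\|_M:=\sup_{[-M,M]}|p|$. Bernstein's inequality gives $|p'|\le2m\|p\|_M/M$ on $[-M/2,M/2]$. Since $A$ is even,
$$\Big|\int\bar tAp\Big|=\Big|\int\bar tA\,(p-p(0))\Big|\le\frac{4m}M\|p\|_M.$$

Let $r:=M/(4m^2)$. For $|t|\le M-r$, let $p_r(t)$ be the average of $p$ over $[t-r,t+r]$. Markov's inequality $\|p'\|_M\le m^2\|p\|_M/M$ implies $\|p\|_M\le2\sup|p_r|$. Hence $p_r\mapsto\int\bar tAp$ is a well-defined functional of norm at most $8m/M$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure on $[-M+r,M-r]$ with total variation norm at most $8m/M$. Convolving that measure with the uniform density on $[-r,r]$ gives $k$.

**Step (3): The corrupted law.** Put $\bar y:=y\,\mathbf 1_{|y|\le\lambda}$ and
$$q(t,y):=\varphi(y)\Big(a(t)+\beta\,\bar y\,\big(\bar tA(t)-k(t)\big)\Big).$$
For small $\varepsilon$, the parameters of Step (1) satisfy $\beta\lambda M\le1/2$. They also satisfy $C\beta\lambda m^3/M^2\le a/2$ on $[-M,M]$. Hence $q\ge0$. By (18),
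$$\int q(t,y)p(t)\,dt=\varphi(y)\,\mathbb Ep(g)\qquad\text{whenever }\deg p\le m. \tag{19}$$
In particular, $q$ is a probability density.

The clean model has density $A(t)\varphi(y-\beta t)$. Taylor's theorem gives
$$\int\big|\varphi(y-\beta t)-\varphi(y)(1+\beta ty)\big|\,dy\le\beta^2t^2/2.$$
Replacing $t$ by $\bar t$ costs at most $C\beta/M$ in $L^1$, and replacing $y$ by $\bar y$ costs at most $C\beta\varepsilon$. The $L^1$ distance between $q$ and the clean density is therefore at most
$$\|a-A\|_1+C\beta m/M+C\beta\varepsilon+\beta^2\le2\varepsilon,$$
provided the constant in the definition of $\beta$ in case (i) is small. The total variation distance is thus at most $\varepsilon$.

**Step (4): Hiding the direction.** For a unit vector $v$, let $Q_v$ be the following law. The pair $(v^\top X,Y)$ has density $q$, and the component of $X$ orthogonal to $v$ is an independent standard Gaussian vector. Then $Q_v$ is within total variation $\varepsilon$ of a model in the required class, with $\theta=\beta v$.

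Relative to $Q_0:=N(0,I_{d+1})$, the law $Q_v$ has density $1+H_v$, where $H_v(x,y)=H(v^\top x,y)$ for a bounded function $H$. Put $\chi:=\mathbb E_{Q_0}H_v^2$, which does not depend on $d$. By (19), the Hermite expansion of $H(\cdot,y)$ has no terms of degree at most $m$. Therefore
$$|\mathbb E_{Q_0}H_vH_{v'}|\le\chi\,|v^\top v'|^{m+1}.$$

Random sampling provides a set $\mathcal V$ of $\lfloor\exp(d^{1/3}/8)\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/3}$ in absolute value. Let $\eta:=d^{-m/8}$. Suppose that a query $f$ satisfies $|\mathbb E_{Q_v}f-\mathbb E_{Q_0}f|>\eta$ for $j$ vectors $v\in\mathcal V$. Summing with the appropriate signs and using Cauchy–Schwarz gives
$$j^2\eta^2\le j\chi+j^2\chi\,d^{-(m+1)/3}.$$
For large $d$, this implies $j\le2\chi d^{m/4}$.

Let the oracle answer $\mathbb E_{Q_0}f$ whenever this answer is permitted. Fix the algorithm's random choices, and consider the run in which every answer has this form. With at most $\exp(d^{1/4})$ queries, this is the actual run for all but an $o(1)$ fraction of $\mathcal V$, as $d\to\infty$.

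The parameters $\beta v$ are more than $\beta$ apart, and $\Sigma\succeq I/2$. The output of this run thus has error at most $\beta/4$ for at most one $v$. Averaging over the random choices shows that, for some $v$, the algorithm achieves error $\beta/4$ with probability $o(1)$. This proves both parts. ∎
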